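# Frozen Charts: Riemannian Walks on κ-Stable Manifolds Resample Their Seed

Claude

*Autonomous unpublished manuscript*

## Abstract

The pullback metric of a confident sequence decoder is nearly singular. PepCompass handles this by discarding the Jacobian's singular values below $\sqrt\kappa$ and recomputing the remaining directions after every step of a Riemannian random walk. Existing limit theorems assume a fixed rank, so they do not say what this walk samples. We answer the question for softmax decoders, under two conditions that hold for generic smooth networks at low temperature, and for generic affine decoders wherever they are sufficiently rank-deficient. The walk **freezes** in bounded expected time, and its final peptide is approximately **a sample from the softmax at the seed**. For small steps the error is $O(\sqrt\kappa\log(1/\kappa))$, plus the probability of leaving the region where the conditions hold. The martingale estimate behind this bound is sharp, including the logarithm. The scaling limit is **universal**: the positions perform independent Brownian motions, absorbed in the faces of their simplices, whatever the weights of the network.

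## 1 Introduction

A decoder for peptides of length 25 over 21 tokens returns 525 probabilities. When it is confident, nearly all of them are tiny, and its Jacobian is numerically rank-deficient. PepCompass (Możejko et al., 2025) responds by covering the latent space with charts, the $\kappa$-stable manifolds, which keep only the directions with singular value above $\sqrt\kappa$. Its Local Enumeration procedure takes one step of the second-order sampler SORBES, computes a new chart, and repeats.

Where does a traveller end up who redraws the map after every step? The convergence theorem stated for SORBES concerns a single chart and a short time. The general theorems of Schwarz et al. (2022) and Herrmann et al. (2023) concern smooth structures of constant rank (see Appendix A for related work). The **re-charted walk** has discontinuous, degenerate coefficients, and its dimension can rise as well as fall. One might expect it to pass from chart to chart and spread over the decoder's image.

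Our **Resampling Theorem** shows that, for a large class of decoders, it does not. The decoded distribution is almost a martingale. Improbable residues stay improbable, the others are eliminated one at a time, and the walk stops at a peptide that could have been drawn from one forward pass at the seed.

The proof has two parts. At the *local level*, the drift of the decoded probabilities is at most a constant times $\sqrt\kappa$ per unit of latent quadratic variation. This alone says little, because latent variation can accumulate at rate $1/\kappa$. At the *global level*, a **Latent Clock Bound** shows that its expected total is only $O(\log(1/\kappa))$, however the rank changes along the way.

## 2 Methods

### 2.1 Background

Peptides have $L$ positions and $A$ tokens. A *residue* $j$ is a pair consisting of a position and a token. There are $N=LA$ residues, and $i\sim j$ means that $i$ and $j$ share a position.

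The decoder $p(z)\in\mathbb R^N$ is the positionwise softmax of a smooth logit map $h:\mathbb R^d\to\mathbb R^N$. We write $\operatorname{pep}(z)$ for the positionwise argmax, with any fixed rule for ties. We write $\pi_z$ for the product distribution on peptides with marginals $p(z)$.

**Stable directions.** Let $J=Dp(z)=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition, and put $\delta=\sqrt\kappa>0$. The $\kappa$-stable dimension is $k_z^\kappa=\#\{i:\sigma_i>\delta\}$. Define

$$
\Pi=\sum_{\sigma_i>\delta}u_iu_i^\top,\qquad P=\sum_{\sigma_i>\delta}v_iv_i^\top,\qquad J^+=\sum_{\sigma_i>\delta}\sigma_i^{-1}v_iu_i^\top .
$$

A point $z$ is *frozen* if $k_z^\kappa=0$.

### 2.2 The re-charted walk

> **Algorithm 1.** Input: seed $Z_0=z_0$, threshold $\kappa$, step size $\epsilon$. For $n=0,1,\dots$:
>
> 1. Compute $k=k^\kappa_{Z_n}$, $\Pi$ and $J^+$ at $Z_n$.
> 2. Draw $\xi_n$ uniformly from the sphere of radius $\sqrt k$ in the range of $\Pi$, and set $v=J^+\xi_n$.
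> 3. Set $Z_{n+1}=Z_n+\epsilon v-\tfrac12\epsilon^2J^+D^2p(Z_n)[v,v]$.

Each step takes diffusion time $\epsilon^2$, and a frozen walk never moves again.

This is the walk inside Local Enumeration, with exact derivatives in place of finite differences. The cap that Możejko et al. place on latent steps is inactive at the step sizes considered here. Their pseudocode omits the factor $\frac12$ in line 3. We include it, following Schwarz et al. (2022, Eq. 3), since without it the limit has an extra drift even at full rank.

### 2.3 Regular regions

A set $I$ of residues is **$B$-free** for a matrix $W\in\mathbb R^{N\times d}$ if for every $\theta\in\mathbb R^N$ there is a $v$ with $|v|\le B|\theta|$ and

$$
(Wv-\theta)_i=(Wv-\theta)_j\qquad\text{for all } i\sim j \text{ in } I .
$$

In words, the log-odds between members of $I$ can be moved independently. Subsets of $B$-free sets are $B$-free.

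A Borel set $\mathcal U\subset\mathbb R^d$ is **$(B,c)$-regular** if the following hold.

- **(R1)** Within distance 1 of $\mathcal U$, we have $\|Dh\|\le B$ and $\|D^mh\|\le c$ for $m=2,3,4$.
- **(R2)** At each $z\in\mathcal U$, the set of *visible* residues $\{j:p_j(z)>c\delta\}$ is $B$-free for $Dh(z)$.

We assume no spectral gap, no constancy of rank, and no bound on $h$ itself.

### 2.4 The Resampling Theorem

*Face-absorbed Brownian motion* in a simplex runs as a standard Brownian motion in the face whose relative interior contains it. On hitting the boundary of that face it continues in the smaller face, and it stops at a vertex.

**Theorem 2.1.** *For all $L,A,d,B$ there are $c\in(0,\frac13)$ and $C<\infty$ with the following property. Suppose that $\delta\le c$, that $\epsilon\le c\delta$, and that $z_0$ lies in a $(B,c)$-regular set $\mathcal U$. Let $\nu$ be the first $n$ for which $Z_n$ is frozen or outside $\mathcal U$, and put*

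$$
\Lambda=\log(1/\delta),\qquad \eta=(\delta+\epsilon/\delta)\,\Lambda .
$$

**(a) Confinement.** *We have $\mathbb E[\epsilon^2\nu]\le L-|p(z_0)|^2+C\eta$ and $\mathbb E\max_{n\le\nu}|Z_n-z_0|\le C\Lambda$.*

**(b) Martingale property.** *Every stopping time $\tau\le\nu$ satisfies*
$$\|\mathbb E\,\pi_{Z_\tau}-\pi_{z_0}\|_{\rm TV}\le C\eta .$$
*A residue $j$ appears in some $\operatorname{pep}(Z_n)$, $n\le\nu$, with probability at most $A\,p_j(z_0)+C\eta$.*

**(c) Resampling.** *We have*
$$\|\operatorname{Law}(\operatorname{pep}(Z_\nu))-\pi_{z_0}\|_{\rm TV}\le C\eta+\mathbb P(Z_\nu\notin\mathcal U).$$

**(d) Universality.** *Take a sequence of such decoders, seeds and parameters, with $L,A,d,B$ fixed. Suppose that $\eta\to0$, $p(z_0)\to x$ and $\mathbb P(Z_\nu\notin\mathcal U)\to0$. Then $p(Z_{\lfloor t/\epsilon^2\rfloor})$ converges in law, in the Skorokhod topology, to $L$ independent face-absorbed Brownian motions started from $x$.*

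The proof is in Appendix B. When $\epsilon\le\kappa$ we have $\eta\le\sqrt\kappa\log(1/\kappa)$.

Intuitively, once a probability falls below $\sqrt\kappa$, the direction that controls it is removed. Motion in the other directions can lift it back above the threshold. But it then behaves like a Brownian motion started at height $\sqrt\kappa$, and becomes macroscopic with probability about $\sqrt\kappa$. The Latent Clock Bound says that there are, in effect, only logarithmically many such attempts.

## 3 Results

### 3.1 Smooth networks at low temperature

Call a smooth $g:\mathbb R^d\to\mathbb R^N$ *transversal* if, at every $z$, the residues attaining the maximum of $g(z)$ in their positions form a set that is $B$-free for $Dg(z)$, for some $B$.

**Corollary 3.1.** *Every smooth $g$ becomes transversal after adding Lebesgue-almost any bias vector. Let $g$ be transversal, $\mathcal K\subset\mathbb R^d$ compact, and $\kappa>0$. Run Algorithm 1 with logits $\beta g$, step $\epsilon\le\beta^{-2}$ and seed $z_0\in\mathcal K$. As $\beta\to\infty$, uniformly in $z_0$ and $\epsilon$:*

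- *the walk freezes with probability $1-O(\beta^{-1}\log\beta)$;*
- *the law of its final peptide is within $O(\beta^{-1}\log\beta)$ of $\pi_{z_0}$ in total variation;*
- *it ever decodes residue $j$ with probability at most $A\,p_j(z_0)+O(\beta^{-1}\log\beta)$.*

The architecture and the latent dimension are arbitrary, and $\kappa$ need not be small.

The effect is caused by truncation. For example, take $d=1$ and two binary positions with log-odds $\beta z$ and $\beta(z-1)$, and start at $z=0$. Untruncated Riemannian Brownian motion is Brownian motion in arclength. The arcs $z<0$ and $0<z<1$ have lengths in limiting ratio $1:2$, so it flips the second position with probability tending to $1/3$. For every fixed $\kappa>0$, the re-charted walk does so with probability tending to $0$.

### 3.2 Affine decoders

**Corollary 3.2.** *For almost every $W\in\mathbb R^{N\times d}$ there are $B,c'>0$ such that, for all logits $h(z)=Wz+h_0$ and all $\kappa$, the set*
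$$\mathcal U=\{z:k_z^{c'\kappa}<d\}$$
*is $(B,c)$-regular, with $c$ as in Theorem 2.1. If $d\ge L(A-1)$, so is $\mathcal U=\mathbb R^d$.*

For affine decoders, then, rank deficiency at a finer threshold is enough. This is the kind of observation that motivated $\kappa$-stable manifolds. Możejko et al. found $k_z^{10^{-8}}<64=d$ at every point they sampled from their nonlinear models, and they run the walk at $\kappa=10^{-2}$.

Both corollaries are proved in Appendix C.

### 3.3 Sharpness and ablation of the hypotheses

**Proposition 3.3.** *There are an affine decoder with $L=A=d=2$, regular on $\mathbb R^2$, and a constant $c_*>0$ with the following property. For all small $\kappa$ and all $\epsilon\le\kappa$, some seed and some stopping time $\tau\le\nu$ satisfy*
$$\|\mathbb E\,\pi_{Z_\tau}-\pi_{z_0}\|_{\rm TV}\ge c_*\sqrt\kappa\log(1/\kappa).$$

**Proposition 3.4.** *Theorem 2.1(b) is false without (R2). It is also false if the higher derivatives in (R1) are only required to be bounded by $B$.*

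The proofs are in Appendix D.

## Conclusions

On regular regions, and at the scale of the decoded probabilities, the re-charted walk forgets the decoder's geometry. It acts as a randomized rounding of the seed's softmax.

The result has limits. The constants come from a compactness argument and are not explicit. We have not checked regularity for a trained model, and we do not claim that the published setting $\epsilon=\sqrt\kappa=0.1$ lies in our regime. The behaviour after leaving a regular region remains open.

The theorem also does not restrict MUTANG, the tangent-space enumeration in PepCompass, which can propose very improbable residues. It does suggest an explanation for the reported ablation in which the walk alone produced about 17 candidates, against about 16,730 with MUTANG.

## Impact Statement

This is a theoretical study, and it produces no biological sequences. It may help practitioners identify which component of a design pipeline supplies novelty. It does not bear on the laboratory validation of PepCompass.

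## A Related work

**Latent geometry.** Arvanitidis et al. (2018) used pullback metrics and their random walks in generative models. Choi et al. (2022) traverse a latent space by repeatedly recomputing singular vectors of a Jacobian. The thresholded second-order walk is due to Możejko et al. (2025). Our contribution is its law across changes of chart.

**Random walks and changing rank.** Invariance principles are known for geodesic walks (Jørgensen, 1975), second-order retractions (Schwarz et al., 2022), and bracket-generating subbundles of constant rank (Herrmann et al., 2023). Boscain and Neel (2019) study extensions of Brownian motion across Grushin-type singularities. Marconi et al. (2026) construct diffusions whose rank changes through prescribed births and deaths. Here the rank changes come from thresholding, and their macroscopic irreversibility has to be proved.

**Brownian rounding.** The limit process is not new. Walks absorbed in the faces of a polytope underlie the algorithms of Lovett and Meka (2012) and Abbasi-Zadeh et al. (2018). Those algorithms impose absorption, whereas here it emerges from truncation.

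**Techniques.** Passing normalized occupation measures to invariant measures on boundary strata is an idea from stochastic persistence (Benaïm, 2018; Hening and Nguyen, 2017). We apply it in the latent clock and construct a barrier that excludes every limit. The bound on $J^+S$ below is in the spirit of Stewart (1989).

## B Proof of Theorem 2.1

Unless stated otherwise, constants depend only on $L,A,d,B$. We write $X:Y=\operatorname{tr}(X^\top Y)$.

### B.1 One step of the walk

Let $W=Dh$, with rows $W_j$, and let $S$ be the Jacobian of the softmax:

$$(S\theta)_j=p_j\Big(\theta_j-\sum_{i\sim j}p_i\theta_i\Big).$$

Then $J=SW$. The matrix $S$ kills vectors that are constant in each position, and

$$|S\theta|\le2\sum_jp_j|\theta_j|.\tag{1}$$

Define

$$
y_j=\log\frac{p_j}{\delta},\qquad w_j=\nabla y_j=W_j-\sum_{i\sim j}p_iW_i,
$$
$$
a=J^+J^{+\top},\qquad q=\operatorname{tr}a,\qquad \gamma_j=w_j^\top aw_j .
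$$

The rows of $J$ are $p_jw_j$, and $JaJ^\top=\Pi$. At unfrozen points of $\mathcal U$ we have $1/C\le q\le d/\delta^2$. Within distance 1 of $\mathcal U$, the derivatives of $p$, $y$ and $W$ of orders 1 to 3 are bounded by $C$.

**Lemma B.1.** *On $\mathcal U$, we have $\|(\mathrm{Id}-\Pi)S\|\le C\delta$ and $\|J^+S\|\le C$. Moreover $|\Pi_{ij}|\le C\delta q$ whenever $i\not\sim j$.*

*Proof.* Given $\theta$, take the vector $v$ supplied by (R2). After we subtract a constant in each position, $Wv-\theta$ vanishes on the visible residues and has norm $O(|\theta|)$. By (1),
$$S\theta=Jv+O(\delta|\theta|).$$
The first two bounds follow from $\|(\mathrm{Id}-\Pi)J\|\le\delta$, $J^+J=P$ and $\|J^+\|\le1/\delta$.

For the third we may assume that the point is unfrozen. Let $E$ be the coordinate projection onto the position of $i$. It commutes with $S$, and $\Pi=SWJ^+$. Hence
$$\|(\mathrm{Id}-\Pi)E\Pi\|=\|(\mathrm{Id}-\Pi)SEWJ^+\|\le C\delta\sqrt q\le C\delta q .$$
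Finally, $\Pi_{ij}$ is an entry of $E\Pi-\Pi E=(\mathrm{Id}-\Pi)E\Pi-\Pi E(\mathrm{Id}-\Pi)$. ∎

Differentiating $p_j=\delta e^{y_j}$ twice gives

$$D^2p[v,v]=S\theta(v),\qquad \theta(v)_j=(w_j\cdot v)^2+D^2h_j[v,v].$$

In Algorithm 1 we have $\mathbb Ev=0$, $\mathbb Evv^\top=a$ and $|v|^2\le dq$. By Lemma B.1, the step from $z\in\mathcal U$ satisfies

$$\Delta=\epsilon v+O(\epsilon^2q),\qquad |\Delta|\le C\epsilon\sqrt q\le C\epsilon/\delta.\tag{2}$$

We take $c$ small enough that $|\Delta|\le1$. Put $\zeta_j=a:D^2h_j=O(cq)$ and

$$\mathcal Lf=\tfrac12\,a:D^2f+b\cdot\nabla f,\qquad b=-\tfrac12J^+S(\gamma+\zeta)=O(q).$$

Suppose that the derivatives of $f$ of orders 1 to 3 are bounded by $C_f$ on the unit ball around $z$. Taylor's formula and (2) give

$$\mathbb Ef(z+\Delta)-f(z)=\epsilon^2\big(\mathcal Lf(z)+O(C_f\,q\,\epsilon/\delta)\big).\tag{3}$$

**Lemma B.2.** *On $\mathcal U$,*

$$|\mathcal Lp|\le C\delta q,\qquad \big|\mathcal Ly_j+\tfrac12\gamma_j\big|\le Cq\,e^{-y_j}.\tag{4}$$

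*For $x\in\mathbb R^N$ and $u=\sum_jx_jw_j$,*

$$|x\cdot\mathcal Ly|\le C\sqrt{q\,u^\top au}+C|x|\Big(cq+\sum_ip_i\gamma_i\Big).\tag{5}$$

*Proof.* Since $JJ^+=\Pi$, we have $\mathcal Lp=\frac12(\mathrm{Id}-\Pi)S(\gamma+\zeta)$. Also $\mathcal Ly_j=\mathcal Lp_j/p_j-\frac12\gamma_j$. Lemma B.1 now gives (4).

For (5), direct differentiation gives
$$a:D^2y_j=-\sum_{i\sim j}p_i\gamma_i+O(cq),$$
and Lemma B.1 gives
$$|u\cdot b|\le\sqrt{u^\top au}\,|S\gamma|+C|x|cq .$$
Since $p_j^2\gamma_j=\Pi_{jj}\le1$, inequality (1) yields $|S\gamma|\le2\sum_j\sqrt{\gamma_j}\le C\sqrt q$. ∎

### B.2 The Latent Clock Bound

**Proposition B.3.** *If $c$ is small enough, then $Q=\epsilon^2\sum_{n<\nu}q(Z_n)$ satisfies $\mathbb EQ\le C\Lambda$.*

*Proof.* Suppose not. Then there is a sequence of instances, indexed by $r$, with $c_r\to0$ and finite horizons $T_r$, such that

$$\bar Q_r=\mathbb E\sum_{n<\nu\wedge T_r}\epsilon^2q(Z_n)\qquad\text{satisfies}\qquad \bar Q_r/\Lambda_r\to\infty .$$

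**Step 1: a stationary measure.** To each unfrozen $z\in\mathcal U_r$ attach the data

$$\omega_r(z)=(y,p,W,P,\hat a,m),\qquad \hat a=a/q,\quad m=\mathcal Ly/q .$$

Allowing $y\in[-\infty,\infty]^N$, these data lie in a fixed compact metric space $\Omega$. The vectors $w_j$ and the numbers $\alpha_{ij}=w_i^\top\hat aw_j$ are continuous on $\Omega$. Define probability measures $\mu_r$ by

$$\int F\,d\mu_r=\frac1{\bar Q_r}\,\mathbb E\sum_{n<\nu\wedge T_r}\epsilon^2q(Z_n)\,F(\omega_r(Z_n)).$$

Pass to a subsequence along which $\mu_r\to\mu$ weakly. Every point of $\operatorname{supp}\mu$ is a limit of data $\omega_r(z_r)$.

Let $f(y,W)$ be smooth, with bounded derivatives of orders 1 to 3 and with $|f|\le C_f(1+\sum_jy_j^+)$. Assume that its first and second $y$-derivatives extend continuously to $\Omega$. Set

$$\bar{\mathcal L}f=m\cdot\nabla_yf+\tfrac12\,\alpha:D_y^2f .$$

The derivatives of $W$ are $O(c_r)$, so $\mathcal L[f(y,W)]=q\,(\bar{\mathcal L}f+O_f(c_r))$. Sum (3) along the walk, using $y_j\le\Lambda_r$ and $\epsilon/\delta\le c_r$. This gives $\int\bar{\mathcal L}f\,d\mu_r=O_f(\Lambda_r/\bar Q_r+c_r)$. Hence

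$$\int\bar{\mathcal L}f\,d\mu=0.\tag{6}$$

**Step 2: reduction to the threshold scale.** Fix a smooth $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Apply (6) to $f=\int_{-\infty}^{y_j-R}\chi$ and let $R\to\infty$. Dominated convergence gives $\int_{\{y_j=+\infty\}}m_j\,d\mu=0$. By (4), $m_j=-\alpha_{jj}/2\le0$ almost everywhere on this set. Therefore

$$\alpha_{jj}=0\quad\mu\text{-a.e. on }\{y_j=+\infty\}.\tag{7}$$

Choose sets $H$ and $M$ of residues for which the event
$$\Omega'=\{y_j=+\infty\text{ on }H,\ \ y_j\in\mathbb R\text{ on }M,\ \ y_j=-\infty\text{ elsewhere}\}$$
has positive measure. For smooth compactly supported $f$ and $F$, apply (6) to

$$f(y_M)\,F(W)\prod_{j\in H}\chi(y_j-R)\prod_{j\notin H\cup M}\chi(-y_j-R).$$

As $R\to\infty$, the derivatives of the cutoffs tend to zero pointwise and boundedly. Thus $\int_{\Omega'}F(W)\,\bar{\mathcal L}f\,d\mu=0$.

Now condition on $\Omega'$ and on $W$, using a countable dense family of functions $f$. We obtain a probability measure $\bar\mu$ on $\Omega'\cap\operatorname{supp}\mu$ under which $W$ is constant, (7) holds, and

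$$\int\bar{\mathcal L}f\,d\bar\mu=0\qquad\text{for all }f\in C_c^2(\mathbb R^M).\tag{8}$$

For the rest of this proof, statements hold $\bar\mu$-a.e., and constants may depend on $W$, $H$ and $M$.

**Step 3: the limiting coefficients.** Since $\delta_r\to0$, the set $H$ meets every position and $p$ vanishes outside $H$. For each residue $j$, pick $j^*\in H$ with $j^*\sim j$. Since $c_r\to0$, the members of $H\cup M$ are eventually visible along any approximating sequence. So $H\cup M$ is $B$-free for $W$.

Let
$$V=\{v:(W_i-W_j)\cdot v=0\text{ for all }i\sim j\text{ in }H\}.$$
For $j\in M$, let $\lambda_j$ be the orthogonal projection of $W_j-W_{j^*}$ onto $V$. Freeness, applied with $\theta=e_j$, shows that the $\lambda_j$ are linearly independent. Let $G$ be their Gram matrix, and let $(\lambda_j^*)$ be the dual basis of their span.

The vectors $w_j$ with $j\in H$ span $V^\perp$, and $w_j-\lambda_j\in V^\perp$ for $j\in M$. By (7), the range of $\hat a$ lies in $V$. Hence $\alpha_{ij}=\lambda_i^\top\hat a\lambda_j$ for $i,j\in M$. Also $\sum_ip_i\alpha_{ii}=0$, so (5) becomes

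$$|x\cdot m|\le C\sqrt{x^\top\alpha x}\qquad(x\in\mathbb R^M).\tag{9}$$

From $p_jw_j=J^\top e_j$ and $\|(\mathrm{Id}-P)J^\top\|\le\delta$ we get $|(\mathrm{Id}-P)w_j|\le e^{-y_j}$. In the limit, $P$ therefore fixes $V^\perp$, and

$$|(\mathrm{Id}-P)\lambda_j|\le e^{-y_j}\qquad(j\in M).\tag{10}$$

Next put $\rho(v)=2\sum_{j\in M}e^{y_j}|\lambda_j\cdot v|$. We claim that for $v\in V$ and $u\in\mathbb R^d$,

$$|Pv|\le\rho(v),\qquad (u\cdot Pv)^2\le d\,\rho(v)^2\,u^\top\hat au .\tag{11}$$

Take an approximating sequence $\omega_r(z_r)$, with logit Jacobians $W^r\to W$. Apply the freeness of $H$ for $W^r$ with $\theta=(W^r-W)v$, and subtract the resulting vector from $v$. This gives $v_r\to v$ such that $W^rv_r$ is constant on $H$ within each position. By (1),

$$\limsup_r\frac{|J_rv_r|}{\delta_r}\le\lim_r\,2\sum_{j\notin H}e^{y_j^r}\,\big|(W_j^r-W^r_{j^*})\cdot v_r\big|=\rho(v).$$

Since $P_r=J_r^+J_r$, we have
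$$|P_rv_r|\le|J_rv_r|/\delta_r,\qquad (u\cdot P_rv_r)^2\le q_r\,(u^\top\hat a_ru)\,|J_rv_r|^2 .$$
Together with $q_r\le d/\delta_r^2$, this proves (11).

Finally, let $x$ be a unit vector in the range of $\hat a$, so that $x\in V$ and $Px=x$. The vector $x-\sum_j(\lambda_j\cdot x)\lambda_j^*$ has $\rho=0$, so $P$ kills it. By (11),

$$1\le\sum_{j\in M}|\lambda_j\cdot x|\,\min\big(|\lambda_j^*|,\,2e^{y_j}\big).$$

In particular $M\ne\emptyset$. For a large constant $K_0$, the terms with $y_j<-K_0$ contribute at most $\frac12$. Apply Cauchy–Schwarz to the other terms, and average over the eigenvectors of $\hat a$, whose trace is 1. For some constant $c_0>0$ we obtain

$$\sum_{j\in M:\ y_j\ge-K_0}\alpha_{jj}\ge c_0 .\tag{12}$$

**Step 4: a barrier.** All indices now range over $M$. Let $j$ be an index at which $y$ is largest, and put $t_i=\lambda_i^*\cdot P\lambda_j$. By (10) and (11),

$$|t_i-\mathbf 1_{i=j}|\le Ce^{-y_j},\qquad |t_i|\le Ce^{y_i}.$$

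We can therefore fix $K\ge K_0$ such that $y_j\ge K$ implies

$$\sum_it_i\ge\tfrac12,\qquad \sum_iy_it_i\ge-C.\tag{13}$$

To see the second inequality, note that the term $i=j$ is nonnegative. A term with $y_i\le0$ has size at most $C|y_i|e^{y_i}$. Any other term has size at most $Cy_je^{-y_j}$.

Choose a smooth convex $\varphi:\mathbb R\to\mathbb R$ with bounded derivative and with $\varphi''\ge2/c_0$ on $[-K,K]$. For a constant $R$, to be chosen last, define

$$\psi(y)=\tfrac12(y+R\mathbf 1)^\top G^{-1}(y+R\mathbf 1)-\sum_i\varphi(y_i).$$

This function tends to $+\infty$ at infinity in $\mathbb R^M$. Put $\Theta=\nabla\psi^\top\alpha\nabla\psi$. There are two cases.

*Case 1: $\max_iy_i\le K$.* The number $\alpha:G^{-1}$ is the trace of $\hat a$ against the orthogonal projection onto the span of the $\lambda_i$. It is therefore at most 1. By (12),
$$\alpha:D^2\psi\le-1 .$$

*Case 2: $y_j=\max_iy_i>K$.* We have $\Theta=u^\top\hat au$ for
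$$u=\sum_i(y_i+R)\lambda_i^*-\sum_i\varphi'(y_i)\lambda_i .$$
By (13), $u\cdot P\lambda_j\ge R/2-C-C\|\varphi'\|_\infty$. Fix $R$ so that this is at least 1. Then (11), with $v=\lambda_j$, gives
$$\Theta\ge e^{-2y_j}/C .$$

**Step 5: contradiction.** Let $\psi_0$ be the essential infimum of $\psi$ under $\bar\mu$, which is finite. For $s\in(0,1]$, put $\phi=(\psi_0+s-\psi)_+$. Then $\phi^4\in C_c^2(\mathbb R^M)$. Moreover $\phi\le s$ almost everywhere, and $\phi>0$ on a set of positive measure. By (9),

$$
\begin{aligned}
\bar{\mathcal L}\phi^4&=\phi^2\big(6\Theta-4\phi\;m\cdot\nabla\psi-2\phi\;\alpha:D^2\psi\big)\\
&\ge\phi^2\big(5\Theta-C\phi^2-2\phi\;\alpha:D^2\psi\big).
\end{aligned}
$$

In Case 1 the last bracket is at least $2\phi-C\phi^2$. In Case 2, on the compact set $\{\psi\le\psi_0+1\}$, the term $\Theta$ has a positive lower bound and $\alpha:D^2\psi$ is bounded.

For small $s$, it follows that $\bar{\mathcal L}\phi^4>0$ almost everywhere on $\{\phi>0\}$. It vanishes elsewhere. This contradicts (8). ∎

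### B.3 Completion of the proof

Since $q\ge1/C$ before time $\nu$, Proposition B.3 shows that $\nu$ is integrable. It also justifies summing (3) up to any stopping time $\tau\le\nu$.

For a polynomial $f$, the chain rule gives $\mathcal L(f\circ p)=\nabla f\cdot\mathcal Lp+\frac12\Pi:D^2f$. By (3), (4) and Proposition B.3,

$$\mathbb Ef(p(Z_\tau))-f(p(z_0))=\mathbb E\sum_{n<\tau}\tfrac12\epsilon^2\,\Pi(Z_n):D^2f(p(Z_n))+O_f(\eta).\tag{14}$$

**(a)** Take $f(p)=|p|^2\le L$. Before time $\nu$ we have $\frac12\Pi:D^2f=k^\kappa_{Z_n}\ge1$, which gives the first bound. By (2), $Z_{n\wedge\nu}-z_0$ is a martingale of total variance $\mathbb EQ$, plus a term of size $O(Q)$. Doob's inequality gives the second bound.

**(b)** The $\pi_z$-probability of a fixed peptide is a product of coordinates of $p$ from distinct positions. Its Hessian has nonzero entries only for $i\not\sim j$. By Lemma B.1, the expected sum in (14) is $O(\delta\,\mathbb EQ)=O(\eta)$. Summing over peptides proves the first claim. For the second, stop when $j$ is first decoded, or at $\nu$ if that comes earlier. A decoded residue has $p_j\ge1/A$, so Markov's inequality applies.

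**(c)** At a frozen $z\in\mathcal U$, Lemma B.1 gives $p_j(1-p_j)=S_{jj}\le C\delta$. Thus $\pi_z$ gives mass at least $1-C\delta$ to $\operatorname{pep}(z)$. Now apply (b) with $\tau=\nu$.

**(d)** For $n<\nu$, the remainder $p(Z_{n+1})-p(Z_n)-\epsilon\xi_n$ is $O(\epsilon^2q)$ by (2). Its conditional mean is $O(\epsilon^2q(\delta+\epsilon/\delta))$ by (3) and (4). The norms of these means have expected sum $O(\eta)$. The squared remainders have expected sum $O((\epsilon/\delta)^2\Lambda)$. By Doob's inequality, the accumulated remainder tends to zero in probability, uniformly in time. With probability tending to one, the walk is constant after $\nu$.

It therefore suffices to study the martingale $p(z_0)+\sum\epsilon\xi_n$, stopped at $\nu$. Its jumps are at most $\epsilon\sqrt d$, and its bracket increments are $\epsilon^2\Pi(Z_n)$. The martingales and their brackets are thus jointly tight, with continuous limits, and their fourth moments are bounded on bounded time intervals. Any limit $X$ is a continuous martingale in the product of simplices, with $d\langle X\rangle_t=\Pi_t\,dt$ for some symmetric matrices $0\le\Pi_t\le\mathrm{Id}$.

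We identify $\Pi_t$ for almost every $t$.

- For $i\sim j$ we have $e_i-e_j=S(e_i/p_i-e_j/p_j)$. Lemma B.1 gives $\min(p_i,p_j)\,|(\mathrm{Id}-\Pi)(e_i-e_j)|\le C\delta$ on $\mathcal U$. Integrating in time and passing to the limit shows that $\Pi_t(e_i-e_j)=e_i-e_j$ while $X_i,X_j>0$.
- A nonnegative martingale stays at zero after reaching it. Hence $\Pi_te_j=0$ while $X_j=0$.
- The total mass in each position is constant. Hence $\Pi_t$ kills vectors that are constant in each position.

So $\Pi_t$ is the orthogonal projection onto the tangent space of the current face. By Lévy's characterization, $X$ is a standard Brownian motion in that face until it reaches a smaller one. There are at most $L(A-1)$ changes of face, so this determines the law of $X$. Independent face-absorbed Brownian motions have the same description. ∎

## C Proofs of the corollaries

For a set $I$ of residues, choose a reference member in each position that $I$ meets. Let $T_I$ be the linear map on $\mathbb R^N$ that lists the differences between the other members of $I$ and their references. It is surjective. The set $I$ is $B$-free for $W$, for some $B$, exactly when $T_IW$ is surjective. In that case $B$ can be chosen locally uniformly in $W$.

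**Proof of Corollary 3.1.** By Sard's theorem, for almost every $h_0$ the point $-T_Ih_0$ is a regular value of $T_Ig$ for every $I$. If $I$ is the set of maximizers of $g(z)+h_0$, then $T_Ig(z)=-T_Ih_0$, so $T_IDg(z)$ is surjective. Thus $g+h_0$ is transversal.

Now let $g$ be transversal, and let $\mathcal K_1$ be the closed unit neighbourhood of $\mathcal K$. Near any point, the set of maximizers at that point stays free, and every other residue trails the maximum in its position by a positive margin. By compactness there are $B,m_0>0$ such that, throughout $\mathcal K_1$, the residues trailing by less than $m_0$ form a $B$-free set.

Change variables to $x=\beta z$. The walk $\beta Z_n$ is exactly Algorithm 1 for the logits $h(x)=\beta g(x/\beta)$, with singular value threshold $\delta=\sqrt\kappa/\beta$. Take $\mathcal U=\beta\mathcal K_1$.

Near $\mathcal U$ we have $\|D^mh\|=O(\beta^{1-m})$. After enlarging $B$, condition (R1) holds for large $\beta$. A visible residue trails in $g$ by at most $\beta^{-1}\log(1/(c\delta))$, which tends to zero. So (R2) also holds for large $\beta$.

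Both $\delta$ and $\epsilon/\delta$ are $O(1/\beta)$, so $\eta=O(\beta^{-1}\log\beta)$. Leaving $\mathcal U$ requires a displacement of at least $\beta$. By Theorem 2.1(a) and Markov's inequality, this has probability $O(\beta^{-1}\log\beta)$. Parts (b) and (c) finish the proof. ∎

**Proof of Corollary 3.2.** Condition (R1) is immediate. For almost every $W$, each $T_IW$ has full rank, so it is surjective or injective. Choose $B\ge\|W\|$ large enough for all the surjective ones. If $d\ge L(A-1)$, all of them are surjective.

In general, suppose that the visible set $I$ at $z$ is not $B$-free. Then $T_IW$ is injective. For $i\sim j$ in $I$,
$$|(W_i-W_j)\cdot v|=\Big|\frac{(Jv)_i}{p_i}-\frac{(Jv)_j}{p_j}\Big|\le\frac{2|Jv|}{c\delta}.$$
Hence $|Jv|\ge c_W\delta|v|$ for all $v$, where $c_W>0$ depends only on $W$. For $c'<c_W^2$ this gives $k_z^{c'\kappa}=d$, so $z\notin\mathcal U$. ∎

## D Proofs of sharpness

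Both constructions use two binary positions, with log-odds $x_1,x_2$. Put
$$r_\ell=\frac1{1+e^{-x_\ell}},\qquad s_\ell=\sqrt2\,r_\ell(1-r_\ell).$$
In the isometric output coordinates $\sqrt2\,(r_1,r_2)$, we have $J=\operatorname{diag}(s_1,s_2)\,Dx$.

### D.1 Proof of Proposition 3.3

Take $x_1=z_1$ and $x_2=z_2-z_1$. Start from $r_1=\delta^{1/3}$ and $r_2=\delta$. Let $\tau$ be the exit time from
$$\mathcal D=\{\delta^{1/2}<r_1<\delta^{1/4},\ r_2<\delta^{3/4}\}.$$
As $\delta\to0$, uniformly on $\mathcal D$, we have $\sigma_1\sim\sqrt2r_1$ and $\sigma_2\sim\sqrt2r_2$. The leading left and right singular vectors tend to $e_1$. In particular $\tau\le\nu$.

Put $y=\log(r_2/\delta)$. There are two regimes on $\mathcal D$.

- At rank 2, we have $y\ge-1$ and $\mathcal L=\frac14(\partial_{r_1}^2+\partial_{r_2}^2)$.
- At rank 1, we have $y\le0$. Since $u_1\cdot D^2p[v_1,v_1]\sim s_1$, the operator $4r_1^2\mathcal L$ equals $\partial_{z_1}^2-\partial_{z_1}$ up to $o(1)$ errors in its coefficients.

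Choose a smooth $\varpi\ge0$ with $\varpi(y)=|y+2|$ for $|y+2|\ge1$. For a small constant $c_1>0$, the function $f(y)=e^y-2c_1\varpi(y)$ satisfies
$$f''+f'\ge2c_1\ \text{ on }\mathbb R,\qquad f''-f'=2c_1\ \text{ on }[-1,\infty).$$

Let $\Phi=f(y)+c_1\log r_1$. At rank 2,
$$4\mathcal L\Phi=2c_1r_2^{-2}-c_1r_1^{-2}\ge0 .$$
At rank 1,
$$4r_1^2\mathcal L\Phi=f''+f'-c_1+o(1)\ge0 .$$

Within distance 1 of $\mathcal D$, the derivatives of $\Phi$ are $O(\delta^{-1/4})$. By (3), Proposition B.3 and $\epsilon\le\delta^2$, we get $\mathbb E\Phi(Z_\tau)\ge\Phi(z_0)-O(\delta^{3/4}\Lambda)$. Since $f(y)\le r_2/\delta$,

$$\frac{\mathbb E\,r_2(Z_\tau)}{\delta}\ge c_1\,\mathbb E\log\frac{r_1(z_0)}{r_1(Z_\tau)}-O(1).$$

By Theorem 2.1(b) and Markov's inequality, the exits through $r_1\ge\delta^{1/4}$ and $r_2\ge\delta^{3/4}$ have probability $o(1)$. The logarithm is therefore at least $\Lambda/6$ with probability $1-o(1)$. It is always at least $-\Lambda/3$. Hence, for small $\delta$,
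$$\mathbb E\,r_2(Z_\tau)-r_2(z_0)\ge c_1\delta\Lambda/7 .\qquad∎$$

### D.2 Proof of Proposition 3.4

Let $\delta\le1/10$ and $\epsilon\le\delta^2$.

**Without (R2).** Take $d=1$, with $x_1=\log\delta+z$ and $x_2=\log\delta-z$. Let $\mathcal U=[-\Lambda,\Lambda]$ and $z_0=0$. On $\mathcal U$,
$$1\ge\sigma_1=\sqrt{s_1^2+s_2^2}\ge\frac{\sqrt2\,\delta}{(1+\delta)^2}>\delta,$$
so the walk cannot freeze there. Since $|p''|\le|p'|$, each step has the sign of $v$ and length at least $\epsilon/2$. The signs are fair coin tosses, so the walk leaves $\mathcal U$ almost surely. At that time $r_1+r_2\ge\frac12$, whereas initially $r_1+r_2\le2\delta$. This contradicts (b) as $\delta\to0$.

**Without smallness in (R1).** Let $\vartheta(z)=s_2^2/(s_1^2+s_2^2)$, computed in the example above. It is the logistic function of $2\log s_2-2\log s_1$, so its derivatives are bounded independently of $\delta$. Take $d=2$ and

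$$x_1=\log\delta+z_1+\vartheta(z_1)\sin z_2,\qquad x_2=\log\delta-z_1+(1-\vartheta(z_1))\sin z_2 .$$

The derivatives of the logits of orders 1 to 4 are uniformly bounded. On $\mathcal U=[-\Lambda,\Lambda]\times\{0\}$ we have $\det Dx=1$, so (R2) holds with a constant independent of $\delta$.

On $\mathcal U$ the two columns of $J$ are orthogonal. The first has norm greater than $\delta$, as before. The second has norm
$$\frac{s_1s_2}{\sqrt{s_1^2+s_2^2}}\le\sqrt{\frac{s_1s_2}2}\le\delta .$$
Only the first direction is retained. Until it leaves $\mathcal U$, the walk from the origin therefore coincides with the previous one, and (b) fails again. ∎
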